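# Generating Order Statistics with Few Evaluations When the Quantile Function Is Operator Monotone

Claude

*Autonomous unpublished manuscript*

Transformed density rejection generates an order statistic with a hat and a squeeze that differ by $O(N^{-2})$ after $N$ evaluations of the density and the CDF. Its usual assumption, $T_{-1/2}$-concavity, says that the quantile function is monotone on $2\times2$ matrices. We study quantile functions that are monotone on matrices of every size. This property is inherited by all order statistics and holds for every $T_{-1/2}$-concave Pearson distribution. For this class, fixed rank $r$ and sample size $n$, and a central starting point, the smallest area between hat and squeeze that $N$ evaluations can guarantee is $\exp(-2\pi\sqrt{\gamma N}+O(\log N))$, where $\gamma=r(n+1-r)/(n+1)$. For $k$ exact independent replications, the optimal worst-case expected number of evaluations is asymptotic to $(\log k)^2/(8\pi^2\gamma)$. Exact real arithmetic is assumed and only evaluations are counted.

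Categories and Subject Descriptors: G.3 [**Mathematics of Computing**]: Probability and Statistics—*random number generation*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: order statistics, rejection method, automatic algorithms, Pick functions, rational interpolation

## 1. INTRODUCTION

Let $X_{(r)}$ be the $r$-th smallest of $n$ independent variates with density $f$ and CDF $F$. With $a=r$, $b=n+1-r$ and $K=1/B(a,b)$, its density is

$$f_{(r)}(x)=K f(x)F(x)^{a-1}(1-F(x))^{b-1}.$$

We write $F_{(r)}$ for its CDF. The task is to generate many independent replications of $X_{(r)}$ exactly. The expensive operation is usually the computation of $F$, so we count **evaluations**, each of which returns $F(x)$ and $f(x)$ at one point.

Numerical inversion by root finding needs several evaluations per variate, and quick elimination [Devroye 1980] applies only to the extremes. Hörmann and Derflinger [2002] proposed applying automatic rejection algorithms to $f_{(r)}$. The expected number of evaluations per variate is then the area $\Delta$ between hat and squeeze. With $N$ design points, step functions [Ahrens 1995] give $\Delta=O(N^{-1})$, and transformed density rejection (TDR) [Gilks and Wild 1992; Hörmann 1995] gives $\Delta=O(N^{-2})$. Among later methods, adaptive rejection for Hölder densities [Achddou et al. 2019] also has polynomial rates. The log-concave generator of Devroye [2026] uses a constant number of density evaluations per variate. Interpolation of the inverse CDF [Derflinger et al. 2010] uses none after the set-up, but is not exact.

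A generator for order statistics knows both $F$ and $f$ at every design point, that is, the value and the slope of the quantile function $Q=F^{-1}$. These are the data of Loewner's theory of monotone matrix functions, and $T_{-1/2}$-concavity is the $2\times2$ case of Loewner's condition. We ask whether order statistics inherit the full condition, whether standard distributions satisfy it, and how good a hat it can certify.

We call a distribution satisfying the full condition a *Pick distribution*. The first two questions have positive answers. For the third, put

$$\gamma=\frac{ab}{a+b}=\frac{r(n+1-r)}{n+1}.$$

Fix $r$ and $n$, and suppose that a starting point $x_0$ with $0.01\le F(x_0)\le0.99$ is given. The best area that can be guaranteed for all Pick distributions is $\exp(-2\pi\sqrt{\gamma N}+O(\log N))$. The optimal cost of $k$ replications, among all exact algorithms, is $(1+o(1))(\log k)^2/(8\pi^2\gamma)$ evaluations. The corresponding bound for TDR, which covers a larger class, is $O(k^{1/3})$.

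Several of our tools are known. The links between Schwarzian derivatives, matrix monotonicity and inverse functions are described by Donoghue [1974] and Kozlovski and Sands [2009]. Uchiyama [2000] gives other families of operator monotone inverses. Our interpolant is a multipoint Padé approximant of a Markov function, and Beckermann et al. [2022] bound its relative error by a Blaschke product. Lemma 5 adapts that type of bound to densities. The choice of design points and the averaging in Theorem 9 follow ideas from approximation theory [Newman 1964; Tanaka et al. 2017]. Correcting an approximate inverse to obtain exact variates is also an old idea [Marsaglia 1984; Devroye 1986].

Section 2 describes the algorithm. Section 3 shows to which distributions it applies. Section 4 determines the optimal area between hat and squeeze, and Section 5 compares the algorithm with all other exact methods.

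## 2. AUTOMATIC ALGORITHMS

An automatic rejection algorithm constructs a **hat** $h$ and a **squeeze** $s$ with $0\le s\le f_{(r)}\le h$. We write $\Delta=\int(h-s)$. TDR with $T_{-1/2}(y)=-y^{-1/2}$ obtains $h$ and $s$ from tangents and secants of the concave transformed density. We replace concavity by the following property.

For an open interval $I$ let $\Omega_I=(\mathbf C\setminus\mathbf R)\cup I$. A real function on $I$ is a **Pick function** if it extends holomorphically to $\Omega_I$ with nonnegative imaginary part in the upper half-plane. A nonconstant Pick function maps the open upper half-plane into itself and has positive derivative on $I$. Compositions of Pick functions are Pick functions. A **Pick distribution** is one whose quantile function is a nonconstant Pick function on $(0,1)$.

We use two classical facts [Donoghue 1974; Bhatia 1997, Chapter V]. First, by Loewner's theorem, the Pick functions are exactly the functions that preserve the order of Hermitian matrices of every size. Equivalently, they are the $C^1$ functions whose matrices of divided differences $(Q[u_i,u_j])$, with derivatives on the diagonal, are all positive semidefinite. Second, for any $u_0\in(0,1)$, the Pick functions on $(0,1)$ are the functions

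$$Q(u)=Q(u_0)+(u-u_0)\int_{[0,1]}\frac{d\mu(y)}{\ell_u(y)},\qquad \ell_u(y)=yu+(1-y)(1-u), \tag{1}$$

where $\mu$ is a finite positive measure.

It is convenient to work on the logistic scale. Put $\sigma(t)=1/(1+e^{-t})$ and $q=Q\circ\sigma$. Then $X_{(r)}$ has the distribution of $q(Z)$, where $\sigma(Z)$ is beta distributed with parameters $a,b$. The density of $Z$ is $w=K\sigma^a(1-\sigma)^b$, and we denote its CDF by $W$. With $v(t)=\max(-at,bt)$ we have

$$2^{-n-1}Ke^{-v}\le w\le Ke^{-v},\qquad W(1-W)\le Ke^{-v},\qquad |(\log w)'|\le n. \tag{2}$$

**Design points.** Choose a large number $L$ and $\theta\in(0,1]$. We only need $\theta=1$ until Section 5. Put

$$J=\{v\le L\}=[-L/a,L/b],\qquad \nu(t)=\frac{\theta\,(L-v(t))_+}{2\pi^2}.$$

Then $|J|=L/\gamma$ and $\int\nu=\theta L^2/(4\pi^2\gamma)$. Starting from $x_0$, walk in both directions by the rule

$$x\ \longleftarrow\ x\pm\frac{F(x)(1-F(x))}{f(x)\,(\nu(t)+n+1)},\qquad t=\sigma^{-1}(F(x)), \tag{3}$$

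until $t\ge L/b$ on the right and $t\le-L/a$ on the left. No inversion of $F$ is needed. Call the resulting points $x_0,\dots,x_{N-1}$, and put $u_i=F(x_i)$ and $t_i=\sigma^{-1}(u_i)$.

**Interpolant.** Let $G(u)=(Q(u)-x_0)/(u-u_0)$. For $i\ge1$ the numbers $G_i=G(u_i)$ and $G'(u_i)$ are known, because $Q'(u_i)=1/f(x_i)$. Let $\mathbf G=(G_i)_{i\ge1}$ and define a matrix $M(u)$ by

$$M_{ij}(u)=\frac{(u-u_j)G_j-(u-u_i)G_i}{u_i-u_j}\quad(i\ne j),\qquad M_{ii}(u)=G_i-(u-u_i)G'(u_i).$$

With $M^+$ denoting the pseudoinverse, put

$$R(u)=x_0+(u-u_0)\,\mathbf G^{\mathsf T}M(u)^+\mathbf G,\qquad p=R\circ\sigma.$$

Lemma 4 shows that $p$ is increasing and can be evaluated in $O(N)$ operations after one diagonalization.

**Hat and squeeze.** Put

$$L_*=L-\theta^{-1}\log\left(100\,nN^2L^{10}e^{2n+2}\right),\qquad J_*=\{v\le L_*\}=[t_-,t_+].$$

We take $L$ so large that $L_*\ge2n$, which is possible by Lemma 6. For $\theta=1$ let $\varepsilon=Ke^{-L_*}$ and

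$$h(p(t))=\frac{w(t)+\varepsilon}{p'(t)},\qquad s(p(t))=\frac{(w(t)-\varepsilon)_+}{p'(t)}\qquad(t\in J_*).$$

For the tails choose design points $z_+$ and $z_-$ whose $t$-values lie in $[t_+-2,t_+-1]$ and $[t_-+1,t_-+2]$. Beyond $p(t_\pm)$ let $s=0$ and $h(x)=A_\pm/(x-z_\pm)^2$, where

$$A_+=\frac{(1-F_{(r)}(z_+))^2}{f_{(r)}(z_+)},\qquad A_-=\frac{F_{(r)}(z_-)^2}{f_{(r)}(z_-)}.$$

**Algorithm: OSPICK**

**Required:** $F$ and $f$ of a Pick distribution; $r$, $n$, $x_0$, $L$.

**Setup**

1. Compute the design points, $p$, $h$ and $s$ with $\theta=1$.
2. Compute the areas $H_1=W(t_+)-W(t_-)$, $H_2=\varepsilon|J_*|$ and $H_\pm=A_\pm/|p(t_\pm)-z_\pm|$.

**Generator**

1. Choose a case with probabilities proportional to $(H_1,H_2,H_+,H_-)$.
2. In case 1 generate $Z$ from $w$ restricted to $J_*$, and in case 2 uniformly on $J_*$. In both cases set $X=p(Z)$.
3. In case $\pm$ generate $U'\sim U(0,1)$ and set $X=z_\pm+(p(t_\pm)-z_\pm)/U'$.
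4. Generate $U\sim U(0,1)$. If $Uh(X)\le s(X)$, return $X$.
5. Evaluate $f_{(r)}(X)$. If $Uh(X)\le f_{(r)}(X)$, return $X$. Otherwise go to step 1.

## 3. PICK DISTRIBUTIONS AND THEIR ORDER STATISTICS

We begin with the classical relation between concavity and $2\times2$ matrices, in the form that we need.

LEMMA 1. *A positive continuous density on an open interval is $T_{-1/2}$-concave if and only if, for all $x,x'$ in that interval,*

$$f(x)f(x')(x-x')^2\le(F(x)-F(x'))^2. \tag{4}$$

*Every Pick distribution satisfies (4).*

PROOF. If $f^{-1/2}$ is affine between $x$ and $x'$, integration gives equality in (4). A convex $f^{-1/2}$ lies below its chords, so (4) follows. A continuous function that is not convex lies strictly above its chord throughout the interior of some interval, and for the endpoints of that interval (4) fails. Finally, (4) says that the $2\times2$ matrices of divided differences of $Q$ have nonnegative determinant. □

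A smooth density is log-concave when $-f'/f$ is increasing. Strengthening this condition gives a test that does not involve $Q$.

THEOREM 2. *Let $f$ be a positive differentiable density on an open interval $I$. If $V=-f'/f$ is a Pick function on $I$, then $f$ is the density of a Pick distribution.*

PROOF. As $\Omega_I$ is simply connected, $f$ extends to it holomorphically and without zeros. For $\zeta\in\Omega_{(0,1)}$ consider

$$z'(t)=\frac{\zeta-1/2}{f(z(t))},\qquad z(0)=Q(1/2).$$

For $\zeta\in(0,1)$ the solution is $z(t)=Q(1/2+t(\zeta-1/2))$, so $z(1)=Q(\zeta)$.

Let $\operatorname{Im}\zeta>0$ and put $y=1/z'$. Then $y'=-V(z)$ and $\operatorname{Im}y(0)=-c$ for some $c>0$. Thus $z$ enters the upper half-plane. While it is there, $\operatorname{Im}y\le-c$, which gives

$$\operatorname{Im}z'>0,\qquad |z'|\le1/c.$$

So the solution can neither return to the real axis nor escape to infinity. It exists up to $t=1$, and $\operatorname{Im}z(1)>0$. The lower half-plane is treated by conjugation. Since $z(1)$ depends holomorphically on $\zeta$, it is the required extension of $Q$. □

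THEOREM 3. *All order statistics of a Pick distribution have Pick distributions. A Pearson distribution is a Pick distribution if and only if it is $T_{-1/2}$-concave.*

PROOF. For the beta distribution with parameters $\alpha,\beta\ge1$,

$$V(x)=-\frac{\alpha-1}{x}+\frac{\beta-1}{1-x}$$

is a Pick function. By Theorem 2 the beta quantile function is one as well. Composing $Q$ with it proves the first assertion.

Theorem 2 also covers the following cases:

- the normal distribution, with $V(x)=x$;
- the gamma distribution with shape $\alpha\ge1$, with $V(x)=1-(\alpha-1)/x$;
- the density proportional to $e^{\lambda x}\cos^{2m-2}x$ on $(-\pi/2,\pi/2)$ for $m\ge1$, with $V(x)=(2m-2)\tan x-\lambda$.

The class is closed under transformation by nonconstant Pick functions. It is also closed under reflection, which replaces $Q(u)$ by $-Q(1-u)$. The maps $x/(1-x)$, $1/x$ and $\tan x$ therefore give the beta prime and inverse gamma distributions and the densities proportional to $(1+x^2)^{-m}e^{\lambda\arctan x}$, with the same parameter restrictions.

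Up to affine maps we have now met all Pearson families. For the excluded parameters the density is unbounded or has a tail heavier than $x^{-2}$. Both are impossible under (4), which gives $f(x)\le 1/(f(x')(x-x')^2)$. □

For integer beta parameters, the Pick property is also a case of a known fact about inverse branches of polynomials with real critical points.

Theorem 3 includes Student's distribution with at least one degree of freedom. By composition we also obtain the logistic and Gumbel distributions, the Weibull distributions with shape at least 1, and all truncations of Pick distributions to intervals. The Laplace distribution is log-concave but not Pick, since its density is not analytic.

## 4. THE AREA BETWEEN HAT AND SQUEEZE

From now on the original distribution is Pick and $0.01\le F(x_0)\le0.99$. The positive constants $c,C$ and those in $O(\cdot)$ depend only on $n$.

Differentiating (1) shows that $q'$ is a positive mixture of the functions $e^t/(ye^t+1-y)^2$. Their logarithms have first derivative in $[-1,1]$ and second derivative in $[-1/2,0]$. Hence $|q''|\le q'$ and $|q'''|\le q'$. Integration gives, for $d\ge0$,

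$$(1-e^{-d})\,q'(t)\le|q(t\pm d)-q(t)|\le(e^d-1)\,q'(t). \tag{5}$$

The upper bound needs three lemmas.

LEMMA 4. *$R$ is a rational Pick function of degree at most $N-1$. It agrees with $Q$ at all $u_i$, and $R'(u_i)=Q'(u_i)$ for $i\ge1$.*

PROOF. Since $\ell_u$ is affine in $u$, formula (1) gives

$$M_{ij}(u)=\int\frac{\ell_u}{\ell_{u_i}\ell_{u_j}}\,d\mu.$$

Thus $M(u)$ is the Gram matrix of the functions $1/\ell_{u_i}$ in $L^2(\ell_u\,d\mu)$. In this space $1/\ell_u$ has squared norm $G(u)$ and inner product $G_i$ with $1/\ell_{u_i}$. Consequently $\mathbf G^{\mathsf T}M(u)^+\mathbf G$ is the squared norm of its projection onto their span. It is at most $G(u)$, with equality at each $u_i$, $i\ge1$.

The kernel of $M(u)$ is the same for all $u\in(0,1)$ and is orthogonal to $\mathbf G$. On its orthogonal complement, $M(0)$ and $M(1)$ are positive semidefinite with positive definite sum. One congruence therefore turns them into $\operatorname{diag}(1-y_m)$ and $\operatorname{diag}(y_m)$, with $0\le y_m\le1$. As $M(u)=(1-u)M(0)+uM(1)$, we get

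$$\mathbf G^{\mathsf T}M(u)^+\mathbf G=\sum_m\frac{c_m}{\ell_u(y_m)},\qquad c_m\ge0.$$

So $R$ has the form (1). This smooth sum touches $G$ from below at $u_i$ for $i\ge1$, so the derivatives agree there. Finally, $R(u_0)=x_0$ by definition. □

Let $P(t)$ be the product of $\tanh^2((t-t_i)/4)$ over all design points except the four whose $t_i$ are nearest to $t$. Where $p(t)$ lies in the range of $q$, put

$$\tau(t)=q^{-1}(p(t)),\qquad D(t)=\log\frac{w(\tau(t))\,\tau'(t)}{w(t)}.$$

Then

$$f_{(r)}(p(t))\,p'(t)=w(t)e^{D(t)}. \tag{6}$$

LEMMA 5. *Suppose that $|t-t_j|\le1$ for some $j$ and that $\eta=N^2P(t)\le1/100$. Then $\tau(t)$ is defined, and*

$$|\tau(t)-t|\le8\eta,\qquad |D(t)|\le28n\eta,\qquad |D'(t)|\le C\eta.$$

PROOF. The function $\sigma$ maps the strip $S=\{|\operatorname{Im}z|<\pi\}$ conformally onto $\Omega_{(0,1)}$ and preserves the sign of the imaginary part. The quotient $(p-x_j)/(q-x_j)$ is therefore holomorphic in $S$ and positive on the real axis. Off that axis, its numerator and denominator lie in the same open half-plane. So its logarithm $\lambda$ satisfies $|\operatorname{Im}\lambda|<\pi$, and $\psi=\tanh(\lambda/4)$ is bounded by 1 in $S$.

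By Lemma 4, $\psi$ and $\psi'$ vanish at $t_i$ for $i\ne0,j$. As $\tanh((z-t_i)/4)$ maps $S$ conformally onto the unit disc, Schwarz's lemma gives

$$\psi(z)=\varphi(z)\prod_{i\ne0,j}\tanh^2\frac{z-t_i}{4},\qquad|\varphi|\le1.$$

There are at most $N$ factors. By Cauchy's estimate, the first two derivatives of each are bounded by 1 on the real axis. In each term of the product rule for $\psi$, $\psi'$ or $\psi''$, at most four design points fail to contribute their undifferentiated factor. Hence $|\psi|,|\psi'|,|\psi''|\le\eta$ at $t$. It follows that $|\lambda|,|\lambda'|\le4.001\eta$ and $\lambda''=O(\eta)$ there.

By (5), $|q(t)-x_j|\le1.72\,q'(t)$. The identities

$$p-q=(e^\lambda-1)(q-x_j),\qquad p'=e^\lambda\bigl(q'+\lambda'(q-x_j)\bigr)$$

now give $|p-q|\le7.1\eta\,q'$ and $|\log(p'/q')|\le12\eta$ at $t$. Since $7.1\eta\le1-e^{-8\eta}$, (5) shows that $\tau(t)$ exists and $|\tau(t)-t|\le8\eta$. From $\tau'=p'/q'(\tau)$ and $|(\log q')'|\le1$ we obtain $|\log\tau'|\le20\eta$. With (2) this gives $|D|\le(8n+20)\eta\le28n\eta$.

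One more differentiation gives $p''=q''+O(\eta)q'$, and hence $(\log p')'=(\log q')'+O(\eta)$. Writing $\chi=(\log(w/q'))'$, we find

$$D'(t)=\tau'(t)\chi(\tau(t))-\chi(t)+O(\eta).$$

Both $\chi$ and $\chi'$ are bounded by a constant depending only on $n$, so $D'(t)=O(\eta)$. □

We shall use the kernel

$$\kappa(y)=-\log\tanh(|y|/4)=2\sum_{m\text{ odd}}\frac{e^{-m|y|/2}}m.$$

Termwise integration gives

$$\int\kappa(y)\,dy=\pi^2,\qquad\int|y|\kappa(y)\,dy\le2\pi^2. \tag{7}$$

LEMMA 6. *Let $L\ge2$. Rule (3) stays in the interior of the support, and neighbouring $t_i$ differ by at most 1. Moreover,*

$$N\le\frac{\theta L^2}{4\pi^2\gamma}+O(L),\qquad N^2P(t)\le\frac{e^{-\theta(L_*-v(t))}}{100\,n}\quad(t\in J_*).$$

PROOF. A step from $x=q(t)$ has length $q'(t)/(\nu(t)+n+1)$. By (5) it ends at a point $q(t\pm d)$ with

$$\frac1{\nu(t)+n+2}\le d\le\frac1{\nu(t)+n}\le1.$$

Call the intervals between neighbouring $t_i$ cells. Within a cell $\nu$ varies by at most $n$. So the integral of $\nu$ over a cell is at most 1, and that of $\nu+2n+2$ is at least 1. The cells have total length $O(L)$, and the bound on $N$ follows.

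To each $t_i$ occurring in $P(t)$ assign the adjacent cell on the side away from $t$, if there is one. As $\kappa(y)$ decreases in $|y|$, the number $\kappa(t_i-t)$ is at least the integral of $\kappa(y-t)\nu(y)$ over that cell.

The cells cover $J$, and at most five are not assigned. From $\kappa(y)\le\log(1+4/|y|)$ we get

$$\kappa(y)\le\log L+\log_+\frac8{L|y|}.$$

The last term has integral $16/L$, and $\nu\le L/(2\pi^2)$. The unassigned cells thus contribute at most $5\log L+1$ to $\int\kappa(y-t)\nu(y)\,dy$.

Finally, $\nu(y)\ge\theta(L-v(t)-n|y-t|)/(2\pi^2)$. By (7) the whole integral is at least $\theta(L-v(t))/2-n$. Hence

$$P(t)\le L^{10}e^{2n+2}e^{-\theta(L-v(t))},$$

which is the assertion by the definition of $L_*$. □

We can now prove the first main result.

THEOREM 7. *Fix $r$ and $n$. For every sufficiently large $N$, the parameter $L$ can be chosen so that, for every Pick distribution and every starting point with $0.01\le F(x_0)\le0.99$, OSPICK is exact, uses at most $N$ evaluations in its set-up, and has*

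$$\Delta\le CN^8e^{-2\pi\sqrt{\gamma N}}.$$

PROOF. On $J_*$, Lemmas 5 and 6 give $|D|\le0.28\,e^{v-L_*}$. Hence $|we^D-w|\le we^{v-L_*}\le\varepsilon$. By (6), hat and squeeze are valid on $p(J_*)$, and the area between them there is at most $2\varepsilon|J_*|$.

By Theorem 3 the order statistic itself satisfies (4). This proves that the tail hats are valid. Write $z_+=q(t_j)$. As $\tau(t_+)\ge t_j+0.92$, (5) gives $p(t_+)-z_+\ge q'(t_j)/2$. Using $f_{(r)}(z_+)=w(t_j)/q'(t_j)$ and (2), we obtain

$$H_+\le\frac{2(1-W(t_j))^2}{w(t_j)}=O(e^{-L_*}).$$

The left tail is treated in the same way. So the algorithm is exact and, as there are $O(L^2)$ design points,

$$\Delta=O(Le^{-L_*})=O(L^{15}e^{-L}).$$

By Lemma 6, the choice $L=2\pi\sqrt{\gamma N}-C$, with $C$ large enough, uses at most $N$ points. □

Theorem 3 also gives a bound that is uniform in $r$ and $n$. One evaluation determines $F_{(r)}(x)$ and $f_{(r)}(x)$, so we may apply the case $n=1$ to the order statistic itself. Given a point with $0.01\le F_{(r)}(x_0)\le0.99$, this yields $\Delta\le CN^8e^{-\pi\sqrt{2N}}$ for $N\ge N_0$, where $C$ and $N_0$ are absolute constants.

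For the lower bounds we perturb the logistic distribution.

LEMMA 8. *Let $0<\delta\le1$. Let $g$ be holomorphic in $|\operatorname{Im}z|<\pi+\delta$, real on the real axis, and bounded in modulus by $\delta/4$. Then $F_g(x)=\sigma(x+g(x))$ is the CDF of a Pick distribution.*

PROOF. On the closed strip $|\operatorname{Im}z|\le\pi+\delta/2$, Cauchy's estimate gives $|g'|\le1/2$. For $|\operatorname{Im}\zeta|<\pi$, the map $z\mapsto\zeta-g(z)$ is a contraction of this strip into itself. Its fixed point $z(\zeta)$ is holomorphic in $\zeta$. Since $|\operatorname{Im}g(z)|\le|\operatorname{Im}z|/2$, the imaginary parts of $\zeta$ and $z(\zeta)$ have the same sign. So the quantile function $z\circ\sigma^{-1}$ is a Pick function. □

The point $x_0=0$ is an admissible starting point for all these distributions.

THEOREM 9. *Choose any $N\ge1$ real points. Suppose that $s\le f_{(r)}\le h$ holds for every Pick distribution whose CDF and density agree with those of the logistic distribution at these points. Then*

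$$\Delta\ge cN^{-1/2}e^{-2\pi\sqrt{\gamma N}}.$$

PROOF. Call the points $y_1,\dots,y_N$. Put $\delta=N^{-1/2}$ and

$$g(x)=\frac\delta4\prod_{i=1}^N\tanh^2\frac{\pi(x-y_i)}{4(\pi+\delta)}.$$

By Lemma 8, $F_g$ is among the distributions considered. Its order statistic has CDF $W(x+g(x))$, and that of the logistic distribution has CDF $W(x)$. Both densities lie between $s$ and $h$. Thus for every real $x$,

$$\Delta\ge W(x+g(x))-W(x)\ge c\,e^{-v(x)}g(x).$$

Take logarithms and average over $J$ with $L=2\pi\sqrt{\gamma N}$. The average of $v$ is $L/2$, and (7) gives

$$\log\Delta\ge\log\frac{c\delta}4-\frac L2-\frac{2\pi^2\gamma N}{L}\left(1+\frac\delta\pi\right)=\log\frac{c\delta}4-L-\sqrt\gamma.\qquad\square$$

The points in Theorem 9 are arbitrary, so choosing them adaptively does not help.

## 5. COMPARISON OF METHODS

With a fixed hat and squeeze, $k$ replications cost $N+k\Delta$ evaluations on average. By Theorems 7 and 9, the best worst-case value is asymptotic to $(\log k)^2/(4\pi^2\gamma)$, and OSPICK attains it. A general algorithm may generate all replications together. Our last theorem shows that this saves exactly one half.

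THEOREM 10. *Fix $r$ and $n$. Consider randomized algorithms that return $k$ independent exact replications of $X_{(r)}$ for every Pick distribution, given a point with $0.01\le F(x_0)\le0.99$. Count only evaluations. As $k\to\infty$, the optimal worst-case expected cost is*

$$(1+o(1))\,\frac{n+1}{8\pi^2\,r(n+1-r)}\,(\log k)^2.$$

PROOF. *Upper bound.* Construct $p$ with $\theta=1/2$ and $L=\log k+40\log\log k$. By Lemma 6 this takes at most the stated number of evaluations. As $L-L_*\le28\log L+O(1)$, Lemmas 5 and 6 give

$$ke^{-L_*}=O(L^{-12}),\qquad |D|+|D'|\le Ce^{(v-L_*)/2}\quad\text{on }J_*. \tag{8}$$

Generate independent $Z_1,\dots,Z_k$ with density $w$, and put $Y(t)=\#\{i:Z_i\le t\}-kW(t)$. Let $\mathcal A$ be the event that all $Z_i$ lie in the interior of $J_*$ and

$$\int_{J_*}|Y|e^{v/2}\le L^2\sqrt k.$$

By (2), $E|Y(t)|\le C\sqrt k\,e^{-v(t)/2}$. Markov's inequality and (8) show that $\mathcal A$ fails with probability $O(1/L)$.

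On $\mathcal A$, integration by parts gives

$$\sum_iD(Z_i)=k\int_{J_*}Dw+\bigl[DY\bigr]_{t_-}^{t_+}-\int_{J_*}D'Y.$$

The last term is $O(L^{-4})$ by (8). The boundary term is $O(ke^{-L_*})$. For the first term use $D=e^D-1+O(D^2)$ together with

$$\int_{J_*}(e^D-1)w=\bigl[W\circ\tau-W\bigr]_{t_-}^{t_+}=O(e^{-L_*}),\qquad\int_{J_*}D^2w=O(Le^{-L_*}).$$

Altogether $\sum_iD(Z_i)=O(L^{-4})$. So for large $k$ we have $\exp\sum_iD(Z_i)\ge1-1/L$ on $\mathcal A$.

If $\mathcal A$ holds, return $(p(Z_1),\dots,p(Z_k))$ with probability $1-1/L$. This output has a subprobability density $m$ that is known without further evaluations. By (6),

$$m(\mathbf x)\le\Phi(\mathbf x):=\prod_if_{(r)}(x_i).$$

The remaining probability $\omega$ is positive and $O(1/L)$.

In the remaining case set up OSPICK with $\Delta\le k^{-2}$, using $O(L^2)$ evaluations. Repeatedly generate a vector $\mathbf X$ with density $\Phi$ and a uniform $U$, until $U\Phi(\mathbf X)>m(\mathbf X)$. The accepted vector has density $(\Phi-m)/\omega$, so the whole procedure is exact. The expected number of trials is $1/\omega$.

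Hat and squeeze decide the test unless $U\prod s(X_i)\le m(\mathbf X)<U\prod h(X_i)$. The probability of this event is at most

$$E\Bigl(1-\prod_i\frac{s(X_i)}{h(X_i)}\Bigr)\le k\int f_{(r)}\frac{h-s}h\le k\Delta.$$

When it occurs, we evaluate all $k$ factors of $\Phi$. A trial therefore costs at most $k\Delta+k^2\Delta\le2$ evaluations on average. The total additional expected cost is $\omega\,(O(L^2)+2/\omega)=O(L)$.

*Lower bound.* We use a Gaussian prior, as is customary for randomized approximation [Heinrich 1992]. Fix $0<\delta<1$, and define $J$ and $\nu$ with $L=(1-\delta)\log k$ and $\theta=\pi/(\pi+\delta)$. Let $d=\lfloor\int\nu\rfloor$. Choose $y_1<\dots<y_d$ in $J$ so that $\nu$ has integral 1 between neighbours. Put

$$B_i(x)=\prod_{j\ne i}\tanh\frac{\theta(x-y_j)}4,\qquad g=d^{-2}\sum_{i=1}^d\xi_iB_i,$$

where $\xi$ is a standard normal vector. Call $\xi$ good if $\sum|\xi_i|\le\delta d^2/4$. This has probability tending to 1, and for good $\xi$ Lemma 8 applies to $g$.

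Compare each $y_j$, $j\ne i$, with its adjacent interval on the side towards $y_i$. By (7),

$$-\log|B_i(y_i)|\le\int\kappa(\theta(y-y_i))\nu(y)\,dy\le\frac{L-v(y_i)}2+\frac n\theta. \tag{9}$$

For good $\xi$ we can recover $\xi$ from the output of an exact algorithm run on $F_g$. The empirical CDF of the output at $y_i$ has mean $W(y_i+g(y_i))$ and variance $O(e^{-v(y_i)}/k)$. Truncate it to $[W(y_i-1/4),W(y_i+1/4)]$, apply $W^{-1}$ and subtract $y_i$. By (2) this estimates $g(y_i)$ with mean squared error $O(e^{v(y_i)}/k)$. Since $g(y_i)=d^{-2}\xi_iB_i(y_i)$, (9) gives an estimator $\hat\xi$ with

$$E\|\hat\xi-\xi\|^2=O(d^5e^L/k)=O(d^5k^{-\delta})\longrightarrow0,$$

uniformly over good $\xi$. So with probability tending to 1, $\xi$ is good and $\|\hat\xi-\xi\|\le1$.

On the other hand, an evaluation at $x$ is determined by $g(x)$ and $g'(x)$, which are two linear functionals of $\xi$. Run the algorithm on these values for every $\xi$, and stop it if it asks for more than $(1-\delta)d/2$ evaluations. Condition on its random numbers and then successively on the observed functionals. The conditional distribution of $\xi$ is normal, and its covariance is an orthogonal projection of rank at least $\delta d$. Such a distribution gives any ball of radius 1 probability at most $(2/\pi)^{\delta d/2}$.

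Hence the probability of finishing within this budget with $\|\hat\xi-\xi\|\le1$ tends to 0. With probability tending to 1, therefore, $\xi$ is good and the budget is exceeded. For some good $\xi$ the expected cost is at least

$$(1-o(1))\frac{(1-\delta)d}2=(1-o(1))\,\theta(1-\delta)^3\,\frac{(\log k)^2}{8\pi^2\gamma}.$$

Letting $\delta\to0$ completes the proof. □

Table 1 collects the results. Its first two rows are the algorithms of Hörmann and Derflinger [2002], under their own assumptions, with $N$ chosen to balance $N$ and $k\Delta$.

| Method | Area $\Delta$ | Evaluations for $k$ variates |
|---|---|---|
| OSSTEP | $O(N^{-1})$ | $O(k^{1/2})$ |
| OSTDR | $O(N^{-2})$ | $O(k^{1/3})$ |
| OSPICK | $e^{-2\pi\sqrt{\gamma N}+O(\log N)}$ | $\sim(\log k)^2/(4\pi^2\gamma)$ |
| Optimal exact algorithm | not applicable | $\sim(\log k)^2/(8\pi^2\gamma)$ |

Table 1. Costs for fixed $r$ and $n$. The last two rows are worst cases over Pick distributions.

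The rank matters. We have $\gamma=n/(n+1)$ for the maximum and $\gamma=(n+1)/4$ for the median of a sample of odd size. For fixed $n$ and $k\to\infty$, the maximum thus needs $(n+1)^2/(4n)$ times as many evaluations as the median.

These are not statements about running time. OSPICK needs $O(N)$ arithmetic operations per variate, the polynomial factor in Theorem 7 has not been optimized, and $M(u)$ can be badly conditioned. We have not analysed rounding errors or made timing experiments. Stable representations of such interpolants are discussed by Beckermann et al. [2022].

## 6. CONCLUSION

The concavity used by transformed density rejection is the $2\times2$ case of operator monotonicity of the quantile function. The full property passes to all order statistics and, within the Pearson system, requires no additional assumption. Under it, the values of $F$ and $f$ that a generator for order statistics computes anyway certify a hat with root-exponentially small error. For fixed $r$ and $n$ and a central starting point, the number of evaluations for $k$ exact replications drops to order $(\log k)^2$, with optimal constant $(n+1)/(8\pi^2r(n+1-r))$.

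## REFERENCES

ACHDDOU, J., LAM, J. C., CARPENTIER, A., AND BLANCHARD, G. 2019. A minimax near-optimal algorithm for adaptive rejection sampling. In *Algorithmic Learning Theory*. arXiv:1810.09390.

AHRENS, J. H. 1995. A one-table method for sampling from continuous and discrete distributions. *Computing 54*, 127–146.

BECKERMANN, B., BISCH, J., AND LUCE, R. 2022. On the rational approximation of Markov functions, with applications to the computation of Markov functions of Toeplitz matrices. *Numer. Algorithms 91*. arXiv:2106.05098.

BHATIA, R. 1997. *Matrix Analysis*. Springer, New York.

DERFLINGER, G., HÖRMANN, W., AND LEYDOLD, J. 2010. Random variate generation by numerical inversion when only the density is known. *ACM Trans. Model. Comput. Simul. 20*, 4, Article 18.

DEVROYE, L. 1980. Generating the maximum of independent identically distributed random variables. *Comput. Math. Appl. 6*, 305–315.

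DEVROYE, L. 1986. *Non-Uniform Random Variate Generation*. Springer, New York.

DEVROYE, L. 2026. The acceptance-complement method revisited. arXiv:2607.21275.

DONOGHUE, W. F. 1974. *Monotone Matrix Functions and Analytic Continuation*. Springer, Berlin.

GILKS, W. R. AND WILD, P. 1992. Adaptive rejection sampling for Gibbs sampling. *Applied Statistics 41*, 337–348.

HEINRICH, S. 1992. Lower bounds for the complexity of Monte Carlo function approximation. *J. Complexity 8*, 277–300.

HÖRMANN, W. 1995. A rejection technique for sampling from T-concave distributions. *ACM Trans. Math. Software 21*, 182–193.

HÖRMANN, W. AND DERFLINGER, G. 2002. Fast generation of order statistics. *ACM Trans. Model. Comput. Simul. 12*, 83–93.

KOZLOVSKI, O. AND SANDS, D. 2009. Higher order Schwarzian derivatives in interval dynamics. *Fund. Math. 206*. arXiv:0812.2646.

MARSAGLIA, G. 1984. The exact-approximation method for generating random variables in a computer. *J. Amer. Statist. Assoc. 79*, 218–221.

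NEWMAN, D. J. 1964. Rational approximation to $|x|$. *Michigan Math. J. 11*, 11–14.

TANAKA, K., OKAYAMA, T., AND SUGIHARA, M. 2017. Potential theoretic approach to design of accurate formulas for function approximation in symmetric weighted Hardy spaces. *IMA J. Numer. Anal. 37*, 861–904.

UCHIYAMA, M. 2000. Operator monotone functions which are defined implicitly and operator inequalities. *J. Funct. Anal. 175*, 330–347.
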